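# A Negative Price of Robustness for Posterior Projection Under Order Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratigraphic constraints can be imposed on a Bayesian chronology by projecting each posterior draw onto the set of ordered ages. Robust losses protect this step against outliers, and classical theory suggests that they must lose accuracy when no outlier is present. We show that the opposite holds for the Bayes estimator of a densely sampled section. We compute its limiting mean squared error for every non-decreasing age–depth curve whose derivative does not vanish almost everywhere. For Gaussian measurements of equal precision, every Huber and log-hyperbolic cosine map strictly outperforms the quadratic map, whatever its hyperparameter. Among convex losses with concave score, least squares is the unique worst choice and least absolute deviation is the unique best, with a gain of at least 9.9%. The latter map still outperforms the quadratic one when up to a third of the samples carry symmetric offsets. Robustness does have a cost in posterior variance, and in risk when all ages are equal.

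## 1 Introduction

Dated samples from a sedimentary section come with a known relative order. Posterior projection uses this information by drawing ages from an unconstrained posterior and replacing each draw by its isotonic regression (Lin and Dunson, 2014; Bouafia et al., 2026a). A single displaced measurement can then distort its neighbors. For this reason, Bouafia et al. (2026b) introduced three robust maps: the Huber map, the monotone baseline (MBL) map and the log-hyperbolic cosine map. They argue that little is lost on clean data, since the maps approach the quadratic one for large hyperparameters and perform comparably in simulations.

For point estimators, the loss is known. Wang and Huang (2002) found the limit law of least absolute deviation (LAD) isotonic regression, and Álvarez and Yohai (2012) treated isotonic M-estimators. Their efficiency is that of the corresponding location estimator raised to the power $2/3$. Under Gaussian errors, least squares is therefore best, and LAD multiplies the asymptotic variance by $(\pi/2)^{2/3}\approx1.35$.

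A Bayes estimator is an average of many isotonic fits, so these results do not apply to it. For the quadratic map, Chakraborty and Ghosal (2021) described the limiting projected posterior through two independent Brownian motions and studied its coverage; see also Groeneboom and Jongbloed (2023). Averaging is known to reduce the variance of cube-root estimators (Bühlmann and Yu, 2002), at some expense in uniformity (Banerjee et al., 2019). These works do not compare projection losses. We ask how much accuracy the Bayes estimator loses when a robust map is applied to data that contain no outliers, and which map loses least.

We make three contributions. First, we obtain the limiting risk for a class of maps that contains the three robust ones. Unequal uncertainties, unordered samples within a stratigraphic unit, hiatuses and a vanishing Tikhonov term are allowed.

Second, we show that the classical ranking is reversed. With equal uncertainties, or with standardized residuals, every non-quadratic map in the class has a strictly smaller limiting risk than the quadratic map. A sharp Gaussian inequality then identifies standardized LAD as the unique optimal map.

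Third, we determine the scope of this gain. In the spirit of Chernoff and Savage (1958), LAD remains better than the quadratic map over a nonparametric family of contaminations. On the other hand, robust maps inflate the posterior variance, and the classical penalty returns when all ages coincide.

Section 2 sets out the model and the maps. Section 3 derives the limiting risk, and Section 4 compares the losses. Section 5 describes the costs of robustness.

## 2 Background

The constraints are given by a directed acyclic graph on $\{1,\dots,n\}$. We write $j\prec k$ if a directed path leads from $j$ to $k$, and set
$$\mathcal P=\{\vartheta\in\mathbb R^n:\ \vartheta_j\le\vartheta_k\text{ whenever }j\prec k\}.$$
We let $n\to\infty$ under the following assumptions.

**(A1)** For a fixed integer $L\ge1$, we have $k-j\ge L\Rightarrow j\prec k\Rightarrow j<k$.

**(A2)** The true ages are $\theta_j=f(j/n)$, where $f:[0,1]\to\mathbb R$ is non-decreasing.

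**(A3)** The measurements are $M_j=\theta_j+\sigma_j(a_j+\xi_j)$, where $(\sigma_j)$, $(a_j)$, $(\xi_j)$ are independent i.i.d. sequences. The uncertainties $\sigma_j$ are observed and lie in a compact subset of $(0,\infty)$. The $\xi_j$ are standard normal. The offsets $a_j$ are symmetric, with $\mathbb Ea_j^4<\infty$.

Assumption (A1) covers chains ($L=1$) and successions of units with at most $L$ unordered samples each. We call the data *clean* if $a_j=0$.

Under a flat prior and the Gaussian likelihood, a draw from the unconstrained posterior is
$$\theta'_j=M_j+\sigma_jZ_j=\theta_j+Y_j,\qquad Y_j=\sigma_j(a_j+\xi_j+Z_j),$$
with independent standard normal $Z_j$. The quadratic map $T_{\mathcal P}$ is isotonic regression with weights $w_j=\sigma_j^{-2}$.

A *score* is a non-zero, odd, non-decreasing function $\psi$ that is concave on $(0,\infty)$. In particular, $\psi(x)/x$ is positive and non-increasing on $(0,\infty)$. Given a score and positive continuous functions $\alpha,\tau$, set
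$$\psi_\sigma(x)=\alpha(\sigma)\,\psi\big(x/\tau(\sigma)\big),\qquad \rho_\sigma(x)=2\int_0^x\psi_\sigma(y)\,dy .$$
A *projection map* is any measurable selection
$$T(\theta')\in\underset{\vartheta\in\mathcal P}{\arg\min}\ \sum_{j=1}^n\rho_{\sigma_j}(\theta_j'-\vartheta_j)+\varepsilon_n\sum_{j=1}^nw_j(\vartheta_j-c_j)^2,\qquad c=T_{\mathcal P}(\theta'),\tag{1}$$
where $\varepsilon_n\ge0$ and $\varepsilon_n\to0$. The last term is the regularization of Bouafia et al. (2026b). With $H_d(x)=\max(-d,\min(d,x))$, the main examples are the following.

| Map | $\psi(x)$ | $\alpha(\sigma)$ | $\tau(\sigma)$ |
|---|---|---|---|
| Quadratic | $x$ | $\sigma^{-1}$ | $\sigma$ |
| Huber | $H_\delta(x)$ | $\sigma^{-2}$ | $1$ |
| MBL | $H_{\eta/2}(x)$ | $1$ | $\sigma^2$ |
| Log-hyperbolic cosine | $\kappa\tanh(x/\kappa)$ | $\sigma^{-2}$ | $1$ |
| Standardized LAD | $\operatorname{sign}x$ | $\sigma^{-1}$ | $\sigma$ |

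A map is *standardized* if $\alpha(\sigma)=1/\sigma$ and $\tau(\sigma)=\sigma$, so that its loss acts on $(\theta_j'-\vartheta_j)/\sigma_j$.

The Bayes estimator is the mean of the projected posterior, $\bar\theta=\mathbb E[T(\theta')\mid M,\sigma]$. Its risk is
$$R_n(T)=\frac1n\sum_{i=1}^n\mathbb E(\bar\theta_i-\theta_i)^2 .$$
Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function. The letter $C$ denotes constants depending only on the model and the map.

## 3 Asymptotic risk of the projection maps

Let $Y=\sigma(a+\xi+Z)$ and $Y'=\sigma(a+\xi+Z')$, where $Z'$ is an independent copy of $Z$. Define
$$b=\mathbb E\big[\psi_\sigma(Y)Z/\sigma\big],\qquad v=\frac{\mathbb E\psi_\sigma(Y)^2}{b^2},\qquad r=\frac{\mathbb E[\psi_\sigma(Y)\psi_\sigma(Y')]}{\mathbb E\psi_\sigma(Y)^2}\in[0,1].\tag{2}$$
The function $\mu(x)=\mathbb E\psi_\sigma(Y+x)$ is odd and non-decreasing. Differentiating the density of $Z$ gives $\mu'(0)=b>0$.

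For a two-sided Brownian motion $\mathbb B$, let $D(\mathbb B)$ be the slope at $0$ of the greatest convex minorant of $\mathbb B(u)+u^2$. This derivative exists almost surely and is distributed as twice Chernoff's variable. It is thus centered, non-degenerate and square integrable (Groeneboom and Jongbloed, 2014). Set
$$S(r)=\mathbb E[D(\mathbb B)D(\mathbb B')],$$
where $\mathbb B,\mathbb B'$ are Brownian motions with correlation $r$. By Mehler's formula (Janson, 1997, Chapter 4), $S(r)=\sum_{k\ge1}\lambda_kr^k$, where $\lambda_k\ge0$ is the squared norm of the $k$-th Wiener chaos component of $D$. Hence
$$S(r)/r\ \text{ is positive and non-decreasing on }(0,1].\tag{3}$$

### 3.1 Level sets and moment bounds

Write $\vartheta=T(\theta')$ and
$$g_j(t)=\psi_{\sigma_j}(\theta_j'-t)+\varepsilon_nw_j(c_j-t).$$
This function is non-increasing, and $-2g_j$ is almost everywhere the derivative of the $j$-th term in (1). The first lemma is a form of the classical threshold property of isotonic fits (see Jordan et al., 2022).

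**Lemma 3.1.** *If $\max_{j\le i}\vartheta_j>t$, there is $s\le i$ with the following property. For every $u\in\{i,\dots,n\}$, we have $\sum_{j\in I}g_j(t)\ge0$ for some set $I$ satisfying*
$$\{s\}\cup\{j:s+L\le j\le u\}\subset I\subset\{s,\dots,u\}.\tag{4}$$

*Proof.* Let $s$ be the first index with $\vartheta_s>t$, and let $I=\{j\le u:\vartheta_j>t\}$. Then (4) follows from (A1). Subtract a small $h>0$ from the coordinates in $I$. If $j\prec k$ with $k\in I$ and $j\notin I$, then $j<k\le u$, so $\vartheta_j\le t<\vartheta_k-h$. The new vector therefore lies in $\mathcal P$, and optimality gives
$$0\le\sum_{j\in I}\int_{\vartheta_j-h}^{\vartheta_j}g_j(y)\,dy\le h\sum_{j\in I}g_j(t).\qquad\square$$

Reversing both the order and the signs gives a mirror version of this lemma and of the next one, whose proof follows the approach of Zhang (2002) for least squares.

We use the following maximal inequality. If the $\zeta_j$ are i.i.d. and centered, with $\mathbb E\zeta_j^4\le C$, then
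$$\mathbb P\Big(\max_{l\le p}|\zeta_1+\dots+\zeta_l|\ge py\ \text{ for some }p\ge m\Big)\le\frac{C}{m^2y^4}.\tag{5}$$
Indeed, Doob's inequality bounds the contribution of $2^qm\le p<2^{q+1}m$ by $C(2^qm)^{-2}y^{-4}$, and we sum over $q\ge0$.

**Lemma 3.2.** *For $0\le k\le n-i$ and $x>0$,*
$$\mathbb P\Big(\max_{j\le i}\vartheta_j>\theta_{i+k}+x\Big)\le\frac{C}{(k+1)^2x^4}.$$
*Consequently, for $0\le k\le\min(i-1,n-i)$,*
$$\big(\mathbb E|\vartheta_i-\theta_i|^3\big)^{1/3}\le C(k+1)^{-1/2}+\theta_{i+k}-\theta_{i-k}.\tag{6}$$

*Proof.* Set $u=i+\lfloor k/2\rfloor$ and $t=\theta_{i+k}+x$. Let $\mathcal E$ be the event that $\sum_{j\in I}\psi_{\sigma_j}(Y_j-x)\ge0$ for some $s\le i$ and some $I$ satisfying (4). We claim that such a set also satisfies
$$\sum_{j\in I}\zeta_j\ge|I|\,x/C,\tag{7}$$
for centered i.i.d. variables $\zeta_j$ whose fourth moment is bounded uniformly in $x$.

Since $\psi$ is a score, the ratio $\psi_\sigma/\psi$ lies in a fixed interval $[1/C_0,C_0]$. Let $x_0=8C_0^2\,\mathbb E|Y|$. For $x\le x_0$, take $\zeta_j=\psi_{\sigma_j}(Y_j-x)+\mu(x)$ and use $\mu(x)\ge x/C$. For $x>x_0$, use
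$$\psi_\sigma(y-x)\le\psi_\sigma(x/2)\,\big(4|y|/x-1\big).$$
This inequality follows from monotonicity if $y\le x/2$, and from $\psi_\sigma(y)\le(2y/x)\psi_\sigma(x/2)$ otherwise. It yields $\sum_{j\in I}|Y_j|\ge|I|x/(4C_0^2)$, so (7) holds with $\zeta_j=|Y_j|-\mathbb E|Y|$.

Put $p=u-s+1\ge(k+1)/2$. Then $|I|\ge p/L$. The sum in (7) is a partial sum of $p$ terms, counted downwards from $u$, with at most $L-1$ terms removed. It is therefore at most $2L$ times the largest absolute value of the first $p$ partial sums. By (5), $\mathbb P(\mathcal E)\le C(k+1)^{-2}x^{-4}$.

If $\varepsilon_n=0$, Lemma 3.1 shows that $\max_{j\le i}\vartheta_j>t$ implies $\mathcal E$. This proves the tail bound in that case, and in particular for $c$. If $\varepsilon_n>0$, the implication holds unless $\max_{j\le u}c_j>t$. This last event is controlled by the bound for $c$, with $(i,k)$ replaced by $(u,\lceil k/2\rceil)$. Integrating the tail bound and its mirror version gives (6). $\square$

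### 3.2 Joint limit of two posterior draws

Let $\vartheta,\tilde\vartheta$ be two projected draws, independent given the data. Then
$$\mathbb E(\bar\theta_i-\theta_i)^2=\mathbb E\big[(\vartheta_i-\theta_i)(\tilde\vartheta_i-\theta_i)\big].\tag{8}$$
We find their joint limit by Groeneboom's switching method (see Groeneboom and Jongbloed, 2014).

**Proposition 3.3.** *Let $x\in(0,1)$ satisfy $f'(x)=\beta\in(0,\infty)$, and let $i=\lceil nx\rceil$. Then*
$$n^{1/3}\big(\vartheta_i-\theta_i,\ \tilde\vartheta_i-\theta_i\big)\Longrightarrow(v\beta/2)^{1/3}\big(D(\mathbb B),D(\mathbb B')\big),$$
*where $\mathbb B$ and $\mathbb B'$ have correlation $r$.*

*Proof.* Set $m=n^{2/3}$, fix $z\in\mathbb R$, and let $t=\theta_i+z/\sqrt m$. With $\Sigma(k)=\sum_{j\le k}g_j(t)$ for $0\le k\le n$, define
$$F_n(u)=\frac{\Sigma(i+\lfloor mu\rfloor)-\Sigma(i)}{\sqrt m},\qquad\Delta_n(z)=\inf_{u\ge0}F_n(u)-\inf_{u\le0}F_n(u).$$

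*Convergence on compact sets.* Fix $A>0$. Uniformly over $|j-i|\le Am$,
$$\sqrt m\,(\theta_j-t)=\beta(j-i)/m-z+o(1).$$
Write $\psi_{\sigma_j}(\theta_j'-t)=\psi_{\sigma_j}(Y_j)+\mu(\theta_j-t)+e_j$. The $e_j$ are independent and centered. Since $\psi$ is continuous away from $0$ and grows at most linearly, dominated convergence gives $\max_j\mathbb Ee_j^2\to0$ on this window. By Kolmogorov's inequality, their contribution to $F_n$ is negligible. By Lemma 3.2, $\max_j|c_j-t|=O_P(m^{-1/2})$ on the window, so the Tikhonov term contributes $O_P(\varepsilon_n)$. Donsker's theorem now gives, locally uniformly,
$$F_n(u)\Longrightarrow F(u)=b\big(\sqrt v\,\mathbb B(u)+\beta u^2/2-zu\big).$$
The convergence is joint over all rational $z$, with the same $\mathbb B$. It is also joint over the two draws, whose Brownian motions have correlation $r$ by (2).

*Localization.* Take $A$ with $\beta A>|z|+2$. For large $n$ and all $j>i+2Am$, we have $\theta_j-t\ge m^{-1/2}$. By the mirror version of Lemma 3.2, we also have $c_j\ge t$ for all these $j$, outside an event of probability $C/A^2$. In that case,
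$$g_j(t)\ge\psi_{\sigma_j}(Y_j+m^{-1/2}).$$
The variables on the right are i.i.d. with mean at least $b/(2\sqrt m)$. Let $A'\ge1$. By (5), outside a further event of probability $C/A'^2$,
$$F_n(u)\ge F_n(2A)+bA'/4\qquad\text{for all }u\ge2A+A'+1 .$$
The sequence $F_n(2A)$ is tight. Choosing $A$ and then $A'$ large makes the right-hand side exceed $F_n(0)=0$ with probability close to one. Negative $u$ are treated symmetrically. Hence $\Delta_n(z)\Longrightarrow\Delta(z)=\inf_{u\ge0}F-\inf_{u\le0}F$, jointly with the preceding limits.

*Identification.* Since $|c_j|\le\max_k|\theta_k'|$ and $\mathbb EY^4<\infty$, we have $\max_{j\le n}|g_j(t)|=O_P(n^{1/4})=o_P(\sqrt m)$. The terms omitted in (4) are thus negligible. Lemma 3.1 and its mirror version give
$$\vartheta_i>t\ \Rightarrow\ \Delta_n(z)\ge-o_P(1),\qquad\vartheta_i<t\ \Rightarrow\ \Delta_n(z)\le o_P(1).$$
By (6), $\sqrt m(\vartheta_i-\theta_i)$ is tight. Let $\zeta$ be a subsequential limit, taken jointly with all the variables above for both draws. Almost surely, for every rational $z$, the inequality $\zeta>z$ implies $\Delta(z)\ge0$, and $\zeta<z$ implies $\Delta(z)\le0$.

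Let $\zeta^*$ be the slope at $0$ of the greatest convex minorant of $\sqrt v\,\mathbb B(u)+\beta u^2/2$. If $\Delta(z)\ge0$, a line of slope $z$ supports this minorant at some $u\le0$, so $\zeta^*\ge z$. Likewise, $\Delta(z)\le0$ gives $\zeta^*\le z$. Thus $\zeta=\zeta^*$, and the same holds for the second draw. Rescaling time by $(4v/\beta^2)^{1/3}$ in both Brownian motions concludes the proof. $\square$

### 3.3 The limiting risk

**Theorem 3.4.** *Under (A1)–(A3), with $f'$ the almost everywhere derivative of $f$,*
$$\lim_{n\to\infty}n^{2/3}R_n(T)=(v/2)^{2/3}\,S(r)\int_0^1f'(x)^{2/3}\,dx .$$
*The same limit, with $S(r)$ replaced by $S(1)-S(r)$, holds for the mean posterior variance $n^{-1}\sum_i\mathbb E\operatorname{Var}(\vartheta_i\mid M,\sigma)$ in place of $R_n(T)$.*

*Proof.* For $x\in(0,1)$ and $i=\lceil nx\rceil$, set $q_n(x)=n^{2/3}\mathbb E(\bar\theta_i-\theta_i)^2$, so that $n^{2/3}R_n(T)=\int_0^1q_n$.

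If $0<f'(x)<\infty$, then (6) with $k=\lfloor n^{2/3}\rfloor$ makes the rescaled product in (8) uniformly integrable. Proposition 3.3 gives $q_n(x)\to(vf'(x)/2)^{2/3}S(r)$. If $f'(x)=0$, then (6) with $k=\lfloor An^{2/3}\rfloor$ gives $\limsup q_n(x)\le C/A$ for every $A$, so the same formula holds.

To integrate this limit, extend $f$ by constants outside $[0,1]$ and set
$$f^*(x)=1+\sup_{h>0}\frac{f(x+h)-f(x-h)}h .$$
By the Hardy–Littlewood inequality for the measure $df$, the set $\{x\in(0,1):f^*(x)>y\}$ has measure at most $C/y$. Hence $(f^*)^{2/3}$ is integrable on $(0,1)$. Choose
$$k=\min\big(\lfloor(n/f^*(x))^{2/3}\rfloor,\ i-1,\ n-i\big).$$
Then $\theta_{i+k}-\theta_{i-k}\le2kf^*(x)/n$, and (6) gives
$$q_n(x)\le Cf^*(x)^{2/3}+Cn^{2/3}\Big(\frac1i+\frac1{n+1-i}\Big).$$
The last term tends to zero pointwise and has integral $O(n^{-1/3}\log n)$, so dominated convergence applies.

The same argument for $\mathbb E(\vartheta_i-\theta_i)^2$ produces $S(1)$. Subtracting the two limits gives the posterior variance. $\square$

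## 4 Comparison of the losses

In this section we assume $\int_0^1f'(x)^{2/3}dx>0$. For the quadratic map, (2) gives
$$v_0=\frac{2+\mathbb Ea^2}{\mathbb E\sigma^{-2}},\qquad r_0=\frac{1+\mathbb Ea^2}{2+\mathbb Ea^2}.$$
The *relative risk*
$$\mathcal R(T)=\lim_{n\to\infty}\frac{R_n(T)}{R_n(T_{\mathcal P})}=\Big(\frac v{v_0}\Big)^{2/3}\frac{S(r)}{S(r_0)}$$
depends neither on $f$ nor on the graph. By (3),
$$r\le r_0\quad\Longrightarrow\quad\mathcal R(T)\le\Big(\frac v{v_0}\Big)^{2/3}\frac r{r_0}.\tag{9}$$

### 4.1 Robust maps on clean data

Let $X=(\xi+Z)/\sqrt2$ and $X'=(\xi+Z')/\sqrt2$. These are standard normal with correlation $1/2$. For a score $\chi$, set
$$\ell(\chi)=\mathbb E[X\chi(X)],\qquad N(\chi)=\mathbb E\chi(X)^2,\qquad Q(\chi)=\mathbb E[\chi(X)\chi(X')].$$

**Lemma 4.1.** *Every score satisfies*
$$\ell^2\le N\le\frac\pi2\ell^2,\qquad\frac{\ell^2}2\le Q\le\frac{\ell^2}2+\frac{N-\ell^2}8 .$$
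*Moreover, $N=\ell^2$ only for linear scores.*

*Proof.* Let $\hat\chi_k$ be the coefficients of $\chi$ in the orthonormal Hermite basis. They vanish for even $k$, and
$$\ell=\hat\chi_1,\qquad N=\sum_k\hat\chi_k^2,\qquad Q=\sum_k2^{-k}\hat\chi_k^2 .$$
This proves everything except the upper bound on $N$.

Let $U,U'$ be independent copies of $|X|$. Since $\chi(u)$ is non-decreasing and $\chi(u)/u$ is non-increasing,
$$\big(\chi(U)-\chi(U')\big)\big(\chi(U)U'-\chi(U')U\big)\le0 .$$
Taking expectations gives $N\,\mathbb EU\le\ell\,\mathbb E\chi(U)$. Chebyshev's association inequality gives $\mathbb E\chi(U)\,\mathbb EU\le\ell$. Finally, $(\mathbb EU)^2=2/\pi$. $\square$

For clean data, $\psi_\sigma(Y)=\chi_\sigma(X)$, where $\chi_\sigma(x)=\psi_\sigma(\sqrt2\sigma x)$ is a score. Write $\ell_\sigma,N_\sigma,Q_\sigma$ for its three functionals, and define
$$\nu=\frac{\mathbb EN_\sigma}{\mathbb E\ell_\sigma^2}-1\in\Big[0,\frac\pi2-1\Big],\qquad\omega=\frac{\mathbb E\ell_\sigma^2\ \mathbb E\sigma^{-2}}{(\mathbb E[\ell_\sigma/\sigma])^2}\ge1 .$$
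The number $\nu$ measures the non-linearity of the score, and $\omega$ measures the mismatch of the weights. We have $\omega=1$ exactly when $\sigma\ell_\sigma$ is almost surely constant. This holds if the uncertainties are equal, or if the map is standardized. Since $b=\mathbb E[\ell_\sigma/\sigma]/\sqrt2$,
$$\frac v{v_0}=\omega(1+\nu),\qquad r=\frac{\mathbb EQ_\sigma}{\mathbb EN_\sigma},\qquad r_0=\frac12 .\tag{10}$$

**Theorem 4.2.** *For clean data,*
$$\mathcal R(T)\le\omega^{2/3}\,\frac{1+\nu/4}{(1+\nu)^{1/3}} .$$
*In particular, if the uncertainties are equal or the map is standardized, then $\mathcal R(T)<1$ for every non-linear score.*

*Proof.* Lemma 4.1 gives
$$\frac1{1+\nu}\le2r\le\frac{1+\nu/4}{1+\nu}\le1,\tag{11}$$
so the bound follows from (9) and (10). A non-linear score has $0<\nu<1$, and then
$$\Big(1+\frac\nu4\Big)^3=1+\nu\Big(\frac34+\frac{3\nu}{16}+\frac{\nu^2}{64}\Big)<1+\nu.\qquad\square$$

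The mechanism is the following. A robust loss multiplies the noise variance of each draw by $1+\nu$. The part shared by all draws grows by a factor of at most $1+\nu/4$, because the non-linear part of an odd score starts at degree three. Meanwhile, the extra noise lengthens the fitted blocks by $(1+\nu)^{1/3}$, so the shared noise is averaged over more samples. The second effect prevails because $1/4<1/3$.

### 4.2 The optimal map

To find the best map, we need a sharp lower bound on $Q$.

**Proposition 4.3.** *Every score satisfies*
$$9Q\ge N+\pi\ell^2,$$
*with equality if and only if it is a multiple of the sign function.*

*Proof.* Let
$$\gamma(x)=\mathbb E[\operatorname{sign}X'\mid X=x]=2\Phi(x/\sqrt3)-1 .$$
This is a score, with slope $\gamma_0=\sqrt{2/(3\pi)}$ at zero and $\ell(\gamma)=1/\sqrt{2\pi}$. Define the linear functional $\Lambda(\chi)=\mathbb E[\chi(X)\gamma(X)]$ and the norm $\|\chi\|=(N+\pi\ell^2)^{1/2}$. For the sign function,
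$$\Lambda=Q=\frac2\pi\arcsin\frac12=\frac13,\qquad\|\operatorname{sign}\|^2=3 .$$
The quadratic form $Q$ is positive semi-definite, so the Cauchy–Schwarz inequality gives $\Lambda(\chi)^2\le Q(\chi)/3$. It therefore suffices to prove
$$\|\chi\|\le\sqrt{27}\,\Lambda(\chi),\tag{12}$$
with equality only for multiples of the sign function.

By concavity,
$$\chi=\chi(0+)\operatorname{sign}+\int_{(0,\infty]}H_d\ J(\mathrm dd),$$
where $H_\infty(x)=x$ and the positive measure $J$ is defined by $J((x,\infty])=\chi'(x+)$. Equality holds in (12) for the sign function. By Minkowski's inequality, it remains to prove strict inequality for each $H_d$. Write $\ell_d,N_d,\Lambda_d$ for its functionals. For finite $d$,
$$\ell_d=2\Phi(d)-1,\qquad N_d=\ell_d-2d\phi(d)+d^2(1-\ell_d)=\int_0^d2t(1-\ell_t)\,dt .$$

*Case $1\le d\le\infty$.* The functions $H_d(x)/x$ and $\gamma(x)/x$ are non-increasing in $|x|$. Chebyshev's association inequality under the probability density $x^2\phi(x)$ gives $\Lambda_d\ge\ell_d/\sqrt{2\pi}$. Moreover, $N_d/\ell_d^2$ decreases with $d$, because
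$$N_d'\ell_d-2N_d\ell_d'=-2\big(2\phi(d)-d(1-\ell_d)\big)\big(\ell_d-2d\phi(d)\big).$$
The last two factors are $\mathbb E(|X|-d)_+$ and $\mathbb E[X^2\mathbf 1_{|X|\le d}]$, both positive. Hence
$$\frac{N_d}{\ell_d^2}\le\frac{1-2\phi(1)}{(2\Phi(1)-1)^2}<1.11<\frac{27}{2\pi}-\pi,$$
which gives $N_d+\pi\ell_d^2<27\Lambda_d^2$.

*Case $0<d\le1$.* Write $\ell_d=\sqrt{2/\pi}\,d\,(1-e)$, where $0\le e\le d^2/6$. We have
$$\Lambda_d''=-2\gamma(d)\phi(d)\ge-2\gamma_0d\,\phi(d)=\gamma_0\ell_d'',\qquad\Lambda_0=0,\qquad\Lambda_0'=\tfrac13 .$$
Integrating twice gives
$$3\Lambda_d\ge d(1-\gamma_1e)>0,\qquad\gamma_1=3\gamma_0\sqrt{2/\pi}=\frac{2\sqrt3}\pi<1.103 .$$
By concavity, $\ell_t\ge t\ell_d/d$ for $t\le d$, so $N_d\le d^2(1-\frac23\ell_d)$. Similarly, $\ell_d\ge d\,\ell_1>0.68\,d$. Therefore
$$\begin{aligned}\frac{27\Lambda_d^2-\pi\ell_d^2-N_d}{d^2}&\ge3(1-\gamma_1e)^2-2(1-e)^2-1+\tfrac23\ell_d\\&\ge\tfrac23\ell_d-(6\gamma_1-4)e\ \ge\ 0.45\,d-0.44\,d^2>0.\qquad\square\end{aligned}$$

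**Theorem 4.4.** *For clean data, the standardized LAD map has relative risk*
$$\mathcal R_*=\Big(\frac\pi2\Big)^{2/3}\frac{S(1/3)}{S(1/2)}\le\frac23\Big(\frac\pi2\Big)^{2/3}<0.901 .$$
*Every projection map satisfies $\mathcal R(T)\ge\omega^{2/3}\mathcal R_*\ge\mathcal R_*$. We have $\mathcal R(T)=\mathcal R_*$ if and only if $\rho_\sigma(x)$ is a fixed multiple of $|x|/\sigma$ for almost every $\sigma$.*

*Proof.* For standardized LAD, $\omega=1$, $1+\nu=\pi/2$ and $r=1/3$. The first claim follows from (9) and (10).

For a general map, set $y=\pi/(2(1+\nu))\ge1$. Averaging Proposition 4.3 over $\sigma$ and using the inequality of arithmetic and geometric means gives
$$3r\ge\frac{1+2y}3\ge y^{2/3}\ge1 .$$
By (3), $S(r)\ge3r\,S(1/3)\ge y^{2/3}S(1/3)$. With (10), this gives $\mathcal R(T)\ge\omega^{2/3}\mathcal R_*$.

If $\mathcal R(T)=\mathcal R_*$, then equality holds in Proposition 4.3, so $\psi$ is a multiple of the sign function. The condition $\omega=1$ then forces $\sigma\alpha(\sigma)$ to be almost surely constant. The converse is immediate. $\square$

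**Remark 4.5.** As $\delta$, $\eta$ or $\kappa$ tends to zero, the rescaled scores converge boundedly to the sign function. Hence $\mathcal R(T)\to\omega^{2/3}\mathcal R_*$, with $\omega=\mathbb E\alpha^2\,\mathbb E\sigma^{-2}/(\mathbb E[\alpha/\sigma])^2$. With equal uncertainties, the most robust end of each family is thus also the most accurate on clean data. For $\sigma$ uniform on $[6,20]$, the law used in the fourth simulation of Bouafia et al. (2026b), the limiting $\omega$ is about $1.10$ for the Huber map and $1.13$ for the MBL map. Both limiting relative risks remain below $0.98$.

### 4.3 Contaminated data

Small offsets hardly affect the quadratic map, so it is not obvious that the advantage of LAD survives contamination of every size.

**Theorem 4.6.** *For every offset law satisfying (A3) and $\mathbb P(a\ne0)\le1/3$, the standardized LAD map has $\mathcal R(T)<0.995$.*

*Proof.* Set $y=1-\mathbb Ee^{-a^2/4}$. Gaussian integration by parts gives
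$$b=2\,\mathbb E\phi(a+\xi)\,\mathbb E\sigma^{-2}=\frac{1-y}{\sqrt\pi}\,\mathbb E\sigma^{-2},\qquad\frac v{v_0}=\frac\pi{(1-y)^2(2+\mathbb Ea^2)} .$$
The law of $a$ is a mixture of the point mass at zero, with weight $2/3$, and another law. Jensen's inequality for the latter gives $3y\le1-\exp(-\frac34\mathbb Ea^2)$. Thus $y<1/3$, and
$$1+\frac{\mathbb Ea^2}2\ge1-\frac23\log(1-3y)=1+\sum_{k\ge1}\frac{2\cdot3^{k-1}}ky^k\ge\sum_{k\ge0}(k+1)y^k=\frac1{(1-y)^2}.$$
It follows that
$$v/v_0\le\pi/2,\qquad2r_0\ge1+2y-y^2 .$$

Next, $r=\mathbb E\varrho(a/\sqrt2)$, where $\varrho(x)=\mathbb E[\operatorname{sign}(x+X)\operatorname{sign}(x+X')]$. This function is even and at most $1$, and $\varrho(0)=1/3$. Conditioning on $X=-x$ gives
$$\varrho'(x)=4\phi(x)\gamma(x)\le4\gamma_0x\phi(x),\qquad x\ge0 .$$
Hence $3\varrho(x)\le1+2\gamma_1(1-e^{-x^2/2})$. Since also $r\le\frac23\cdot\frac13+\frac13$, we obtain
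$$3r\le\min\big(1+2.21y,\ \tfrac53\big)\le1.104\,(1+2y-y^2).$$
For $y\le0.3$, the last inequality follows from $0.104-0.002y-1.104y^2>0$. For $0.3\le y<1/3$, it follows from $1.104\times1.51>5/3$.

Therefore $r/r_0\le0.736$, and (9) gives $\mathcal R(T)\le0.736\,(\pi/2)^{2/3}<0.995$. $\square$

## 5 The costs of robustness

We return to clean data. The first cost concerns the spread of the posterior.

**Proposition 5.1.** *If $\int_0^1f'(x)^{2/3}dx>0$, the limiting ratio of the mean posterior variances under $T$ and $T_{\mathcal P}$ is at least $(1+\nu)^{2/3}$.*

*Proof.* By Theorem 3.4, the ratio is $(v/v_0)^{2/3}(S(1)-S(r))/(S(1)-S(1/2))$. Apply (10) and (11). $\square$

The second cost shows that the assumption on $f'$ in Section 4 cannot be removed.

**Proposition 5.2.** *Let $f$ be constant, $L=1$ and $\varepsilon_n=0$. Then*
$$\lim_{n\to\infty}\frac{R_n(T)}{R_n(T_{\mathcal P})}\ge1+\frac\nu2 .$$

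*Proof.* Let $D_0(\mathbb B)\le0$ be the slope at $1$ of the greatest convex minorant of a Brownian motion on $[0,\infty)$. Define $S_0(r)=\sum_{k\ge0}\lambda_k^0r^k$ from $D_0$ as $S$ was defined from $D$.

Let $i\to\infty$ with $i/n\to0$. We repeat the proof of Proposition 3.3 with $m=i$, $\beta=0$, $u\ge-1$ and $z<0$. Localization is needed only on the right, where $\theta_j-t=|z|/\sqrt m$ supplies the positive drift. No term is omitted in (4), since $L=1$. Lemma 3.2 with $k=n-i$ shows that every subsequential limit is non-positive, so negative $z$ suffice to identify it as $\sqrt v\,D_0$. By (6) and (8),
$$i\,\mathbb E(\bar\theta_i-\theta_i)^2\to vS_0(r).$$
As the sequence $i$ was arbitrary, this holds uniformly over $\log n\le i\le n/\log n$. By (6), the other indices $i\le(n+1)/2$ contribute $O(\log\log n)$ to $nR_n(T)$. The second half of the chain is symmetric, so $nR_n(T)\sim2vS_0(r)\log n$. By (10) and (11), the limiting ratio is at least $\Gamma(1+\nu)/\Gamma(1)$, where $\Gamma(t)=t\,S_0(1/(2t))$.

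By switching and scaling, $D_0^2$ has the law of the minimizer of $\mathbb B(u)+u$ on $[0,\infty)$. By time inversion, the last zero of this process has the law of $\xi^2$. Given that zero, the preceding path is a Brownian bridge, whose minimizer is uniformly distributed. Thus $D_0^2$ has the law of $U\xi^2$, with $U$ uniform on $[0,1]$ and independent of $\xi$ (see also Groeneboom, 1983). Consequently,
$$\lambda_0^0=(\mathbb ED_0)^2=\frac8{9\pi},\qquad\sum_{k\ge0}\lambda_k^0=\mathbb ED_0^2=\frac12 .$$
For $t\ge1$,
$$\Gamma'(t)=\lambda_0^0-\sum_{k\ge2}\frac{(k-1)\lambda_k^0}{(2t)^k}\ge\lambda_0^0-\frac14\Big(\frac12-\lambda_0^0\Big)>0.2 .$$
Since $\Gamma(1)\le\lambda_0^0+\frac12(\frac12-\lambda_0^0)<0.4$, the result follows. $\square$

## 6 Conclusion

The efficiency of an isotonic M-estimator is a misleading guide to choosing a posterior projection. On a densely sampled section whose ages increase gradually, robust losses on standardized residuals improve the Bayes estimator even when the Gaussian model is exact. The best of them is LAD, which has no threshold to select.

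The gain comes from smoothing, and is related to the superefficiency of averaged isotonic estimators studied by Banerjee et al. (2019). The optimality of LAD holds within the class (1), for a fixed unconstrained posterior. It comes with a wider posterior and a larger risk for coeval samples.

Our results are asymptotic, and do not predict the ranking for sections as short as the 20-sample simulations of Bouafia et al. (2026b). They assume fixed hyperparameters and symmetric offsets. Data-driven thresholds and graphs of unbounded width remain to be studied.
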